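# Linear Value Functions for Unit-Cost Content Caching with Time-Varying Popularity: A Factor-Two Guarantee and How to Learn It

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cache replacement under time-varying popularity is a Markov decision process with a state for every possible cache content. Learning-based caches avoid this state space by using a value function that is linear in the cache content, which amounts to scoring each file and dropping the lowest. We study what this costs when files have equal sizes and equal miss costs, and the cache does not influence the requests. For every such request process, a per-file recursion gives scores whose deterministic greedy policy has at most twice the expected misses of the optimal causal policy, from every initial cache. The recursion also gives a linear Bellman lower bound within a factor of two of the optimal cost in every state. We prove that no smaller factor is possible for such bounds. A second recursion retains more than half of the optimal number of hits. For requests driven by a known finite Markov chain, both recursions take time polynomial in the chain size, the library size and the horizon. Both can also be learned. Suppose an observed $d$-dimensional context is Markov with a Lipschitz transition law. Then temporal-difference learning with incremental clustering attains either guarantee on one run of $N$ requests, without knowing the model. For fixed $d$ and Lipschitz constant, the additive loss is $O\big((M+\sqrt{\log FN})\,N^{1-1/(2d+5)}\big)$, where $M$ is the cache size and $F$ the library size.

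**Index Terms**—Content caching, Markov decision process, linear function approximation, index policy, reinforcement learning

## I. INTRODUCTION

An edge server that holds $M$ out of $F$ files must decide, at every miss, which file to give up. If popularity is constant, it should keep the most popular files. If popularity varies, the value of a file depends on when it will be wanted again and on what competes for its place in the meantime.

Liu, Derakhshani and Lambotharan [1] model this decision as a Markov decision process (MDP). Since the states range over all $\binom FM$ cache contents, they learn a linear approximation of the action-value function, assisted by incremental clustering of context information. The scheme achieves a good cache hit rate (CHR) in their simulations. Their analysis, however, concerns a simpler rule and compares it with keeping the currently most popular files. It leaves open how close a linear value function can come to the optimum of the MDP.

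A linear value function gives each file a score that ignores what else is cached, and there are reasons to doubt that this suffices. Ranking by the exact current popularity can be worse than the optimum by an arbitrary factor (Section VI). Ranking by the expected time to the next request can lose a factor $\Omega(M)$ on Markov requests [2]. The best known rule for such requests uses pairwise comparisons and a lottery in place of a ranking [3], [4].

We show that suitable scores exist for every request process, that they satisfy a simple recursion, and that the recursion can be learned.

### A. Related Works

Context-aware caching estimates popularity by pooling requests with similar context [1], [7]. Reinforcement learning (RL) with linear approximation has been applied to caching in [1], [8], [9]. Beckmann and Sanchez [10] rank files by expected hits minus a charge for the space they occupy. To our knowledge, none of these schemes has a constant-factor guarantee against the optimal causal policy for general correlated requests.

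Such guarantees have been studied under the name of Markov paging, where the model is known and every missed file must be admitted. Karlin, Phillips and Raghavan [2] showed that several natural scores fail, and gave a rule with a large constant factor. Lund, Phillips and Reingold [3] gave a randomized rule that solves a linear program at every miss. It applies whenever one can compute the probability that one file is requested before another. Pabbaraju and Vakilian [4] improved its factor from 4 to 2, also allowing an estimated chain at a small loss. Recent work records 2 as the best polynomial-time factor [6]. The deterministic median rule of [3] is analyzed only for independent inter-arrival times, where its factor is exactly 4 [4], [5].

Several ingredients below have precedents:

- Charging all files a common rent is the idea behind GreedyDual [11], which applies it forwards in time.
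- Our potential function resembles the quantity minimized by the work function algorithm [17].
- The recursion for hits adapts the linear approximations of [12], [13] from revenue management to a setting with eviction.
- Linear Bellman lower bounds are the feasible points of the approximate linear program [14].
- Our step sizes and the method of summing learning errors come from [15].

### B. Contributions

All guarantees are for files of equal size and miss cost, and for requests that the cache does not influence.

- We give a deterministic scoring policy with at most twice the optimal expected number of misses (Theorem 1). The constant equals that of the randomized rule in [4], and it holds even if only the optimal policy may decline to admit files. To our knowledge, this is the first scoring rule with any constant factor for Markov paging. It is also the first deterministic polynomial-time rule with factor 2, for a given horizon.
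- We show that the worst-case gap between the optimal cost and linear Bellman lower bounds is exactly 2 (Theorems 1 and 4). With unequal miss costs the gap is unbounded.
- A second set of scores obtains at least $M/(2M-1)$ of the optimal number of hits (Theorem 2).
- We give a model-free learning algorithm that attains either guarantee up to a sublinear term, when the context is Markov with a Lipschitz law (Theorem 3). It needs no training phase, exploration or mixing assumption.

Section II sets up the model. Sections III and IV define the scores, the learning rule and the caching policies. Section V proves the guarantees, Section VI gives the lower bounds, and Section VII concludes.

## II. SYSTEM MODEL

The library is $\mathcal F=\{1,\dots,F\}$. A cache is a set of exactly $M$ files, where $1\le M<F$. Empty slots can be represented by files that are never requested. At step $n\ge1$ the server observes a request $f_n$ and a context $\nu_n\in\mathcal V$, and then changes its cache from $S_{n-1}$ to $S_n$. The initial context $\nu_0$ is also observed. For $x\in\mathbb R^F$ we write $x(S)=\sum_{h\in S}x(h)$.

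### A. Action Space

The new cache must belong to
$$\mathcal A(S,f)=\{S'\subseteq S\cup\{f\}:|S'|=M\},$$
where $S=S_{n-1}$ and $f=f_n$. A hit therefore leaves the cache unchanged. On a miss, the server *drops* one file of $S\cup\{f\}$, and dropping $f$ means serving it without admitting it. These are the actions of [1]. A policy has *mandatory admission* if it never drops $f$.

### B. State Space and Transition Probability

The state between two requests is $(\nu,S)$. Given the whole past, $(f_{n+1},\nu_{n+1})$ has law $\mathcal P(\cdot\mid\nu_n)$, whatever the server does. The marginal law of $f_{n+1}$ is the current popularity profile. We write $\mathbb E_\nu$ for expectation over $(f',\nu')\sim\mathcal P(\cdot\mid\nu)$.

Every request process has this form, because $\nu_n$ may be the entire history. Markov paging is the case $\nu_n=f_n$. A policy may use all past observations, the law $\mathcal P$ and private randomness.

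### C. Cost and Reward Functions

Let $m_n=\mathbf 1\{f_n\notin S_{n-1}\}$. The expected misses and hits of a policy $\pi$ from state $(\nu,S)$ are
$$V^\pi(\nu,S)=\mathbb E\sum_{n=1}^N\gamma^n m_n,\qquad U^\pi(\nu,S)=\mathbb E\sum_{n=1}^N\gamma^n(1-m_n).$$
Put $V^*=\inf_\pi V^\pi$ and $U^*=\sup_\pi U^\pi$, over all policies.

We treat two cases together. In the discounted case, $\gamma<1$ and $N=\infty$. In the finite-horizon case, $\gamma=1$, $N<\infty$, and the CHR is $H=U^\pi/N$. In the latter case the step number is part of the context. All scores and value functions are then zero at step $N$, and the recursions below apply before that step.

### D. Linear Action-Value Functions

Suppose an action is valued by $c(\nu)+w(\nu)(S')$, where $S'$ is the resulting cache and $w(\nu)\in\mathbb R^F$. The greedy action drops the file with the lowest weight, with ties broken in a fixed order. We call this an *index policy*. In [1] the weight of a file is a learned multiple of its current popularity. We let it be a general function of the context.

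A *linear Bellman lower bound* is a bounded function $\ell(\nu,S)=c(\nu)-w(\nu)(S)$ such that, for all $\nu$ and $S$,
$$\ell(\nu,S)\le\gamma\,\mathbb E_\nu\Big[\mathbf 1\{f'\notin S\}+\min_{S'\in\mathcal A(S,f')}\ell(\nu',S')\Big].\tag{1}$$
Iterating (1) gives $\ell\le V^*$.

## III. CONTEXT-AWARE SCORE LEARNING

### A. File Scores

Given a vector $x$ and a requested file $f$, we define a *rent* $\lambda$ and a reduced vector $r$ in one of two ways.

For *miss scores*, $x\in[-1,1]^F$ and
$$\lambda=\max\{0,\ M\text{-th largest of }(x(h))_{h\ne f}\},\qquad r(h)=\max\{x(h)-\lambda,\,-1\}.\tag{2}$$

For *hit scores*, $x\in[0,1]^F$ and
$$\lambda=x(f)/M,\qquad r(h)=\max\{x(h)-\lambda,\,0\}.\tag{3}$$

In both cases, let $\Gamma_f(x)$ be the vector $r$ with its entry at $f$ replaced by 1. The scores are the solution of
$$u(\nu)=\gamma\,\mathbb E_\nu\big[\Gamma_{f'}(u(\nu'))\big].\tag{4}$$
The cache content does not appear in (4).

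Read backwards in time, a request raises a file to the top score, and every step charges all other files the same rent. In (2), this is the least rent that leaves at most $M-1$ other files with a positive score. The clipping at $-1$ stops a rare and very long absence from dominating the expectation.

We measure score errors in the norm
$$\|x\|=\max\{0,\max_hx(h)\}-\min\{0,\min_hx(h)\}.$$

**Lemma 1.** *For both kinds of scores, $\|\Gamma_f(x)-\Gamma_f(x')\|\le\|x-x'\|$. Equation (4) has a unique measurable solution with values in the stated cube.*

*Proof:* Let the entries of $x-x'$ lie in $[a,b]$, where $a\le0\le b$ and $b-a=\|x-x'\|$. Under either (2) or (3), the difference $s=\lambda-\lambda'$ of the rents lies in $[a,b]$.

For $h\ne f$, the entry of $\Gamma_f(x)-\Gamma_f(x')$ lies between $0$ and $x(h)-x'(h)-s$. The entry at $f$ is $0$. All entries therefore lie in $[a-s,b-s]$, which contains $0$ and has length $b-a$.

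For $\gamma<1$, the right side of (4) is thus a contraction in $\sup_\nu\|\cdot\|$. For a finite horizon, (4) is solved backwards. ∎

### B. Incremental Clustering-Assisted Score Learning

For learning, we take $\mathcal V\subseteq[0,1]^d$ and group contexts by the leader rule [16]. Cluster $k$ stores a center, a counter $j_k$ and a score vector $w_k$. The parameters are a radius $\delta>0$ and an integer $\tau\ge3$, which set
$$\gamma=1-\frac2\tau,\qquad \alpha_j=\frac{\tau+1}{\tau+j}.$$

**Algorithm 1: Context-Aware Score Learning**

Open a cluster $k_0$ centered at $\nu_0$, with zero counter and zero vector, and put $\hat u_0=0$. For $n=1,\dots,N$:

1. If some center is within distance $\delta$ of $\nu_n$, let $k_n$ be the cluster of the nearest one. Otherwise open a cluster $k_n$ centered at $\nu_n$, with zero counter and zero vector.
2. With $k=k_{n-1}$, increase $j_k$ by one and set $w_k\leftarrow(1-\alpha_{j_k})w_k+\alpha_{j_k}\,\gamma\,\Gamma_{f_n}(w_{k_n})$.
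3. Output $\hat u_n=w_{k_n}$.

## IV. CACHING UPDATE ALGORITHMS

### A. Caching with a Known Model

Solve (4). On a miss at step $n$, drop the file of $S_{n-1}\cup\{f_n\}$ with the lowest score under $u(\nu_n)$. We call this the *miss-score policy* or the *hit-score policy*, according to whether (2) or (3) is used.

The miss-score policy also has a mandatory-admission version, which drops the lowest file of $S_{n-1}$. Our results for miss scores hold for both versions.

### B. RL-based Caching

**Algorithm 2: RL-based Caching**

For $n=1,\dots,N$:

1. Observe $(f_n,\nu_n)$ and obtain $\hat u_n$ from Algorithm 1.
2. If $f_n\notin S_{n-1}$, drop a file as in Section IV-A, using $\hat u_n$ in place of $u(\nu_n)$.

Algorithm 1 never reads the cache, so exploratory actions are unnecessary.

## V. PERFORMANCE ANALYSIS

### A. Number of Misses

For a cache $A$, define
$$\phi(A,x)=\max_{|T|=M}\big\{x(T)-|T\setminus A|\big\}.\tag{5}$$
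This is the best total score reachable from $A$ if every fetched file costs one. It is convex in $x$, with $\phi(A,0)=0$ and $\phi(A,x)\ge x(A)$. We say that a file $h\in T$ *contributes* $x(h)-\mathbf 1\{h\notin A\}$ to (5).

The next lemma is the core of the analysis. Relative to a common term $\kappa$, any policy gains at most two units of score per miss, while the greedy policy gains at least one unit of $\phi$ per miss.

**Lemma 2.** *Let $x\in[-1,1]^F$ and $f\in\mathcal F$. Take $\lambda$ and $r$ from (2), and put $y=\Gamma_f(x)$ and $\kappa=1-r(f)-M\lambda$.*

*(i) For every cache $O$ and every $O'\in\mathcal A(O,f)$,*
$$x(O')\le y(O)-\kappa+2\cdot\mathbf 1\{f\notin O\}.$$

*(ii) Let $A'\in\mathcal A(A,f)$ and $\varepsilon\ge0$. If $f\notin A$, assume that the dropped file $e$ satisfies $x(e)\le x(h)+\varepsilon$ for all $h\in A$. Then*
$$\phi(A',x)\ge\phi(A,y)-\kappa+(1-\varepsilon)\,\mathbf 1\{f\notin A\}.$$

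*Proof:* (i) Since $x(h)\le r(h)+\lambda$ for all $h$, we have $x(O')\le r(O')+M\lambda$. On a hit, $r(O')=y(O)+r(f)-1$. On a miss, the dropped file has $r\ge-1$, so $r(O')\le y(O)+r(f)+1$. This proves (i).

(ii) We first show that
$$\phi(A',x)\ge\phi(A',r)+M\lambda.\tag{6}$$
If $\lambda=0$, then $r=x$. If $\lambda>0$, at least $M$ files have $r\ge0$, and each of them contributes at least $-1$ to $\phi(A',r)$. Call $h$ *clipped* if $x(h)-\lambda<-1$. A clipped file contributes at most $-1$.

If a maximizer $T$ contains a clipped file, then some file with $r\ge0$ lies outside $T$, and exchanging the two does not lower the value. Hence some maximizer has no clipped file. For that maximizer $x(T)=r(T)+M\lambda$, which proves (6).

It remains to prove
$$\phi(A',r)\ge\phi(A,y)+r(f)-1+(1-\varepsilon)\,\mathbf 1\{f\notin A\}.\tag{7}$$
On a hit, $A'=A$, and $r$ is obtained from $y$ by lowering one entry by $1-r(f)$. So (7) holds.

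On a miss, $f$ contributes $y(f)-1=0$ to $\phi(A,y)$. By (2), at most $M-1$ other files have $y>0$. Any $M$-set without $f$ thus has a member with nonpositive contribution, which can be exchanged for $f$. So some maximizer has the form $T_0\cup\{f\}$ with $|T_0|=M-1$, and $\phi(A,y)$ is the total contribution of $T_0$.

Choose $h\in A\setminus T_0$, which exists because $|A|=M$. The map from $x$ to $r$ is entrywise nondecreasing and 1-Lipschitz for the fixed $\lambda$, so $r(h)\ge r(e)-\varepsilon$. Files other than $e$ and $f$ contribute the same amount under $(A,y)$ and $(A',r)$. There are three cases.

- If $e\ne f$ and $e\notin T_0$, take $T'=T_0\cup\{f\}$. Its value under $(A',r)$ is $\phi(A,y)+r(f)$.
- If $e\in T_0$, take $T'=(T_0\setminus\{e\})\cup\{h,f\}$. Both $h$ and $f$ lie in $A'$, so its value is $\phi(A,y)-r(e)+r(h)+r(f)$.
- If $e=f$, take $T'=T_0\cup\{h\}$. Its value is $\phi(A,y)+r(h)$.

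In each case the value is at least $\phi(A,y)+r(f)-\varepsilon$. This proves (7), and (6) and (7) give (ii). ∎

Let $u$ be the miss scores, and let $\kappa'$ be the quantity $\kappa$ for $x=u(\nu')$ and $f=f'$. Define
$$b(\nu)=\gamma\,\mathbb E_\nu[\kappa'+b(\nu')],\qquad B(\nu,S)=b(\nu)-u(\nu)(S).$$
Since $|\kappa'|\le M+2$, the first equation has a unique bounded solution.

**Theorem 1.** *For every request process, with a discount or a finite horizon, the miss-score policy $\pi$ satisfies*
$$V^*(\nu,S)\le V^\pi(\nu,S)\le B(\nu,S)\le2V^*(\nu,S)\quad\text{for all }\nu,S.$$
*Moreover, $B/2$ is a linear Bellman lower bound. If the policy uses scores that are always within $\varepsilon<1$ of $u$ in $\|\cdot\|$, then $V^\pi\le2V^*/(1-\varepsilon)$.*

*Proof:* Write $y=\Gamma_{f'}(u(\nu'))$, so that $u(\nu)=\gamma\,\mathbb E_\nu y$. By Lemma 2(i), for any choice of $S'\in\mathcal A(S,f')$,
$$B(\nu,S)=\gamma\,\mathbb E_\nu[\kappa'+b(\nu')-y(S)]\le\gamma\,\mathbb E_\nu\big[2\cdot\mathbf 1\{f'\notin S\}+B(\nu',S')\big].$$
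Hence $B/2$ satisfies (1), and $B\le2V^*$.

Now put $C(\nu,S)=b(\nu)-\phi(S,u(\nu))$, which is at most $B(\nu,S)$. Convexity and $\phi(S,0)=0$ give
$$\phi(S,u(\nu))\le\gamma\,\mathbb E_\nu\,\phi(S,y).$$
A score error of norm at most $\varepsilon$ changes the difference between any two scores by at most $\varepsilon$. So the cache $S'$ chosen by $\pi$ meets the hypothesis of Lemma 2(ii), and
$$C(\nu,S)\ge\gamma\,\mathbb E_\nu[\kappa'+b(\nu')-\phi(S,y)]\ge\gamma\,\mathbb E_\nu\big[(1-\varepsilon)\mathbf 1\{f'\notin S\}+C(\nu',S')\big].$$
The function $C$ is bounded and vanishes at a finite horizon. Iterating gives $(1-\varepsilon)V^\pi\le C\le B$. The exact policy is the case $\varepsilon=0$. ∎

Thus one affine function per context approximates the optimal cost within a factor of two at all $\binom FM$ caches.

### B. Number of Hits

Theorem 1 says nothing about hits when the optimal CHR is below one half. The hit scores cover this range. Put $\rho=2-1/M$.

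**Lemma 3.** *Let $x\in[0,1]^F$ and $y=\Gamma_f(x)$, with the rent (3).*

*(i) For every $O'\in\mathcal A(O,f)$,*
$$\mathbf 1\{f\in O\}+x(O')\le y(O)+\rho\,x(f).$$

*(ii) Let $A'\in\mathcal A(A,f)$ and $\varepsilon\ge0$. If $f\notin A$, assume that the dropped file has score at most $\varepsilon+\min_{h\in A\cup\{f\}}x(h)$. Then*
$$\mathbf 1\{f\in A\}+x(A')\ge y(A)+x(f)-\varepsilon.$$

*Proof:* (i) Since $r\ge0$,
$$x(O')\le M\lambda+r(f)+r(O\setminus\{f\}).$$
Here $M\lambda+r(f)=\rho\,x(f)$ and $r(O\setminus\{f\})=y(O)-\mathbf 1\{f\in O\}$.

(ii) On a hit, $y(A)\le1+x(A)-x(f)$, which suffices. On a miss, let $\mu=\min_{h\in A\cup\{f\}}x(h)$. Then $x(A')\ge x(A)+x(f)-\mu-\varepsilon$, and
$$x(A)-y(A)=\sum_{h\in A}\min\{x(h),\lambda\}\ge\min\{M\mu,\,x(f)\}\ge\mu.\qquad∎$$

**Theorem 2.** *For every request process, with a discount or a finite horizon, the hit-score policy satisfies $U^\pi\ge\frac{M}{2M-1}U^*$ in every state.*

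*Proof:* Let $u$ be the hit scores, and define $a(\nu)=\gamma\,\mathbb E_\nu[u(\nu')(f')+a(\nu')]$. Iterating Lemma 3(ii) with (4) gives $U^\pi\ge a+u(S)$. Iterating Lemma 3(i) along any policy gives $U^*\le\rho a+u(S)$. Since $u\ge0$, the last expression is at most $\rho\,(a+u(S))$. ∎

For a finite horizon, the two policies come with the computable lower bounds $N-B$ and $a+u(S)$ on their hits. Running the one with the larger bound yields
$$H\ge\max\Big\{\frac{M}{2M-1}H^*,\ 2H^*-1\Big\},$$
where $H^*$ is the optimal CHR.

### C. Learning Regret of the Scores

From here on $\mathcal P$ is unknown to the server. Let $u$ solve (4) with the discount $\gamma=1-2/\tau$ and no terminal step.

**Assumption 1.** *We have $\mathcal V\subseteq[0,1]^d$, and the total variation distance between $\mathcal P(\cdot\mid\nu)$ and $\mathcal P(\cdot\mid\tilde\nu)$ is at most $\beta|\nu-\tilde\nu|$, where $|\cdot|$ is the Euclidean norm.*

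The context here is one vector for the whole server, and it must determine the law of the next request and context. This is a real restriction, which Theorems 1 and 2 do not need.

Cluster centers are more than $\delta$ apart, so a closed cube of side $\delta/\sqrt d$ contains at most one. The number of clusters is therefore at most $K=\lceil\sqrt d/\delta\rceil^d$. Put
$$e_n=\|\hat u_n-u(\nu_n)\|,\qquad \Lambda=\ln(2FKN^2).$$

**Proposition 1.** *Under Assumption 1, for either kind of scores,*
$$\mathcal E_N:=\mathbb E\sum_{n=0}^Ne_n\le2\tau K+20\,\tau^{3/2}\sqrt{\Lambda KN}+8\tau\beta\delta N+8.$$

The proof is in the Appendix.

### D. Learning Regret of CHR

**Theorem 3.** *Let Assumption 1 hold, and put $R_N=2M+2MN/\tau+\mathcal E_N$. Let $\pi$ be any policy with the same initial cache as Algorithm 2. It may know $\mathcal P$. Denote the miss indicators of Algorithm 2 and $\pi$ by $m_n$ and $m_n^\pi$. With miss scores,*
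$$\mathbb E\sum_{n=1}^Nm_n\le2\,\mathbb E\sum_{n=1}^Nm_n^\pi+R_N.$$
*With hit scores,*
$$\mathbb E\sum_{n=1}^N(1-m_n)\ge\frac M{2M-1}\,\mathbb E\sum_{n=1}^N(1-m_n^\pi)-R_N.$$
*For $\tau=\max\{3,\lceil N^{1/(2d+5)}\rceil\}$ and $\delta=\tau^{-2}$,*
$$R_N=O\Big(\big(M+\beta+\sqrt{\log FN}\big)\,N^{1-1/(2d+5)}\Big),$$
*where the implied constant depends only on $d$.*

*Proof:* Let $A_n$ and $O_n$ be the caches of Algorithm 2 and $\pi$. Write $u_n=u(\nu_n)$ and $y_n=\Gamma_{f_n}(u_n)$. Define
$$\Psi_n(x)=\begin{cases}x(O_n)-\phi(A_n,x)&\text{for miss scores,}\\ x(O_n)-\rho\,x(A_n)&\text{for hit scores.}\end{cases}$$
In both cases $\Psi_n$ is concave and $\Psi_n(0)=0$. On the relevant cube it takes values in $[-2M,M]$; for the upper bound with miss scores, take $T=O_n$ in (5). Also $\Psi_0\le0$, because $A_0=O_0$.

The action at step $n$ meets the hypothesis of Lemma 2(ii) or 3(ii) with $x=u_n$ and $\varepsilon=e_n$. Combining the two parts of the relevant lemma gives
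$$D_n+\Psi_n(u_n)\le\Psi_{n-1}(y_n),$$
where
$$D_n=\begin{cases}m_n-2m_n^\pi-e_n&\text{for miss scores,}\\ (1-m_n^\pi)-\rho(1-m_n)-\rho e_n&\text{for hit scores.}\end{cases}$$

Let $\mathbb E_{n-1}$ condition on everything up to step $n-1$. Since $u_{n-1}=\gamma\,\mathbb E_{n-1}y_n$, concavity gives $\gamma\,\mathbb E_{n-1}\Psi_{n-1}(y_n)\le\Psi_{n-1}(u_{n-1})$. Hence
$$\mathbb E_{n-1}\Psi_{n-1}(y_n)\le\Psi_{n-1}(u_{n-1})+(1-\gamma)M.$$
Summing over $n$ yields $\mathbb E\sum_nD_n\le2M+2MN/\tau$. Both inequalities follow, using $\rho\ge1$ for the second.

With the stated parameters, $K=O(\tau^{2d})$. Each of $N/\tau$, $\tau K$, $\tau^{3/2}\sqrt{KN}$ and $\tau\delta N$ is then $O(N^{1-1/(2d+5)})$, and Proposition 1 gives the rate. ∎

### E. Time Complexity

One evaluation of $\Gamma_f$ takes $O(F)$ operations with linear-time selection. Suppose $\mathcal P$ is known and has $J$ triples $(\nu,f',\nu')$ of positive probability, not counting the step number as part of the context. Then one backward step of (4) takes $O(JF)$ operations.

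For Markov paging with a given horizon $N$, the total is $O(NF^3)$ arithmetic operations. With rational input, the numbers have bit length polynomial in $N$ and the input length. Each eviction then needs only $O(M)$ comparisons.

In the discounted case, $O(\log(2/\varepsilon)/(1-\gamma))$ iterations of (4) give the factor $2/(1-\varepsilon)$, by Lemma 1 and Theorem 1. Algorithm 2 takes $O(F+Kd)$ operations per request and stores $O(K(F+d))$ numbers.

## VI. WORST-CASE RESULTS

### A. The Gap of Linear Bellman Lower Bounds

We allow two miss costs in this subsection, with the indicator in (1) and in $V^*$ weighted by the cost. The case $\eta=1$ below is the model of Section II.

**Theorem 4.** *Let $0<\eta\le1$ and $\theta<1+1/\eta$ with $\theta>0$. There are a cache size and a deterministic finite request sequence, with miss costs in $\{\eta,1\}$, on which no linear Bellman lower bound satisfies $V^*\le\theta\,\ell$ in all states. In particular, the factor 2 for such bounds in Theorem 1 is the best possible.*

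*Proof:* Fix an integer $L\ge2$, and put $c_i=L^i$ and $M=c_L$. Take a set $Z$ of $M$ files with miss cost 1. Take also disjoint batches $G_1,\dots,G_L$, outside $Z$, of files with miss cost $\eta$, where $|G_i|=c_i$.

The sequence scans $G_L$ a total of $1+\lceil1/\eta\rceil$ times. It then does the same for $G_{L-1},\dots,G_1$, and finally scans $Z$ once. The context is the position in the sequence. Let $n_i$ be the position just before the first scan of $G_i$, and $n_0$ the position just before the scan of $Z$.

*The optimal cost.* Start at $n_i$ with cache $Z$. The first scan of $G_i$ costs $\eta c_i$. Suppose $t$ files of $Z$ have been dropped by the end of the last scan of $G_i$. They cost $t$ in the final scan of $Z$. Each of the $\lceil1/\eta\rceil$ later scans of $G_i$ starts with at most $t$ of its files cached, so it has at least $\max\{c_i-t,0\}$ misses. Therefore
$$V^*(n_i,Z)\ge(1+\eta)c_i.\tag{8}$$

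*The linear bound.* Put $p_L=1/c_L$ and $p_i=1/c_i-1/c_{i+1}$ for $i<L$. For $i=L,\dots,1$ we construct a measure $\mu_i$ on caches with total mass $1/c_i$. Each cache in its support consists of $G_i$ and $M-c_i$ files of $Z$, and
$$\sum_{j\ge i}p_j\,\ell(n_j,Z)\le\eta(L-i+1)+\int\ell(n_{i-1},S)\,d\mu_i(S).\tag{9}$$
By (1), the value of $\ell$ at the start of any feasible trajectory is at most its cost plus the value of $\ell$ at its end. Replacing $Z$ by $G_L$ costs $\eta c_L$, which gives (9) for $i=L$.

Given $\mu_{i+1}$, add mass $p_i$ at the cache $Z$. The resulting measure has mass $1/c_i$. After normalization, its caches hold on average $c_i$ files of $G_{i+1}$ and $M-c_i$ files of $Z$.

A vector with entries in $[0,1]$ and integer sum $k$ is an average of indicator vectors of $k$-sets. Apply this on $G_{i+1}$ and on $Z$, and take the product. We obtain a measure with the same mass and mean indicator vector, in which *every* cache holds exactly $c_i$ files of $G_{i+1}$ and $M-c_i$ files of $Z$. The integral of $\ell(n_i,\cdot)$ is unchanged, because $\ell$ is affine in the indicator vector.

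In each of these caches, replace the files of $G_{i+1}$ by $G_i$ during the first scan of $G_i$. This costs $\eta c_i$ per unit mass, hence $\eta$ in total. It defines $\mu_i$ and proves (9).

Finally, scanning $Z$ without changing the cache costs $c_1$ per unit mass of $\mu_1$, hence 1 in total. Thus
$$\sum_ip_i\,\ell(n_i,Z)\le\eta L+1.$$
By (8) and $p_ic_i\ge1-1/L$, we have $\sum_ip_iV^*(n_i,Z)\ge(1+\eta)(L-1)$. So $V^*\le\theta\,\ell$ forces
$$\theta\ge\frac{(1+\eta)(L-1)}{\eta L+1},$$
which fails for large $L$. ∎

### B. Lower Bounds for Policies

The following examples use unit costs and a finite horizon.

*Mandatory admission.* Repeat a round consisting of one new file followed by the $M$ files of the initial cache. Never admitting a file gives one miss per round. Every policy with mandatory admission has at least two. The mandatory-admission version of Theorem 1 is therefore optimal among all such policies, for every $M$.

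*No deterministic index policy is optimal from all caches.* Let $M=3$. Request $z,z,z$, and then, according to a fair coin revealed at the fourth request, either $a,c,a,c,b,d$ or $b,d,b,d,a,c$. Suppose $a$ has the lowest score among $a,b,c,d$ at the first step; the other cases are analogous. Start from $\{a,b,d\}$.

Dropping $b$ at the first step and $z$ at the next miss allows a total of three misses in both branches. If the index policy admits $z$ at once, it drops $a$. It then has at least three further misses in the first branch, because all four files are needed again after the first requests for $a$ and $c$. It has at least two further misses in the second branch.

If it does not admit $z$ at once, it has at least four misses in total. Its ratio to the optimum is therefore at least $7/6$.

*Ranking by current popularity.* Let $M=2$. At every step, file $z$ has popularity $p\in(0,1)$, and the remaining probability alternates between $a$ and $b$. Start from $\{a,z\}$.

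A rule that drops the least popular file never drops $z$. It therefore misses at least once whenever $a$ and $b$ are requested consecutively, so its long-run miss rate is at least $(1-p)^2/2$. Keeping $\{a,b\}$ gives miss rate $p$. The ratio is unbounded as $p\to0$, even with exact popularities.

## VII. CONCLUSION

For files of equal size and miss cost, one score per file is enough to come within a factor of two of the optimal number of misses, for any request process that the cache does not influence. Two is also the exact worst-case gap of linear Bellman lower bounds. A second set of scores retains more than half of the optimal hits. When the context is Markov with a Lipschitz law, either set can be learned from the running request stream by incremental clustering and temporal-difference updates.

We have not determined the best factor for index policies that may decline admission, which lies between $7/6$ and $2$. Nor have we shown that the constant for hits or the learning rate is optimal. With unequal miss costs, Theorem 4 shows that a constant factor cannot be certified by linear Bellman lower bounds.

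## APPENDIX

*Proof of Proposition 1:* Put $\alpha_j^i=\alpha_i\prod_{l=i+1}^j(1-\alpha_l)$. We use the following facts from [15, Section 4 and Lemma 4.1], valid for $i,j\ge1$:
$$\sum_{i=1}^j\alpha_j^i=1,\qquad\sum_{i=1}^j(\alpha_j^i)^2\le\frac{2\tau}j,\qquad\sum_{j\ge i}\alpha_j^i=1+\frac1\tau.\tag{10}$$

The entries of the integrand in (4) lie in $[-1,1]$. Assumption 1 therefore gives $\|u(\nu)-u(\tilde\nu)\|\le4\beta|\nu-\tilde\nu|$. For two contexts in one cluster, this is at most $8\beta\delta$.

Define
$$\xi_t=\gamma\,\Gamma_{f_{t+1}}(u(\nu_{t+1}))-u(\nu_t).$$
Given the past up to step $t$, each entry of $\xi_t$ has mean zero and lies in an interval of length at most 2.

*Error at one step.* At the first visit to a cluster, $e_n\le2$. Otherwise, let $t_1<\dots<t_j$ be the earlier visits to $k=k_n$. Exactly $j$ updates of $w_k$ are complete when $\hat u_n$ is output, so
$$\hat u_n=\sum_{i=1}^j\alpha_j^i\,\gamma\,\Gamma_{f_{t_i+1}}(\tilde u_{t_i+1}).$$
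Here $\tilde u_t$ is the value of $w_{k_t}$ just before the update at step $t$. That update changes $w_{k_t}$ only when $k_t=k_{t-1}$, so $\|\tilde u_{t_i+1}-\hat u_{t_i+1}\|\le4\alpha_i$. By Lemma 1,
$$e_n\le\gamma\sum_{i=1}^j\alpha_j^i\,(e_{t_i+1}+4\alpha_i)+\|X_{k,j}\|+8\beta\delta,\qquad X_{k,j}=\sum_{i=1}^j\alpha_j^i\,\xi_{t_i}.\tag{11}$$

*The noise.* Number the clusters in order of creation. The visits to cluster $k$ are stopping times. Set the term $\xi_{t_i}$ to zero if the $i$-th visit does not occur before step $N$.

For fixed $k$ and $j$, the Azuma–Hoeffding inequality and (10) show that a given entry of $X_{k,j}$ exceeds $2\sqrt{\tau\Lambda/j}$ in absolute value with probability at most $2e^{-\Lambda}$. Take a union bound over entries, $k\le K$ and $j\le N$. With probability at least $1-1/N$,
$$\|X_{k,j}\|\le4\sqrt{\tau\Lambda/j}\quad\text{for all }k,j.$$
Different visits to a cluster have different values of $j$. By the Cauchy–Schwarz inequality, the noise terms in (11) then sum over $n$ to at most $8\sqrt{\tau\Lambda KN}$.

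*Summation.* Sum (11) over $n$. By (10), each term $e_{t_i+1}+4\alpha_i$ receives total weight at most $\gamma(1+1/\tau)\le1-1/\tau$. Since $\alpha_i\le\min\{1,2\tau/i\}\le\sqrt{2\tau/i}$, the terms $4\alpha_i$ of all $N$ updates sum to at most $8\sqrt{2\tau KN}$.

Let $E=\sum_{n=0}^Ne_n$. On the event above, and using $\Lambda\ge1$,
$$E\le2K+\Big(1-\frac1\tau\Big)E+20\sqrt{\tau\Lambda KN}+8\beta\delta N.$$
Solving for $E$ gives the first three terms of the claimed bound. Outside that event $E\le4(N+1)$, which adds at most 8 to the expectation. ∎
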